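# Strongly Exponential Lower Bounds for Semidefinite Descriptions of Strict Set Containments

Claude

*Autonomous unpublished manuscript*

## Abstract

For every large $N$, an explicit evenly convex set $F\subset\mathbb R^N$ is constructed whose closure is the standard simplex. Its containment in a variable closed halfspace is therefore expressed by $N$ linear inequalities. In contrast, every exact semidefinite description of its containment in a variable open halfspace, and every such description of $F$ itself, has order at least $2^{cN}$. Here $c>0$ is a very small absolute constant, and auxiliary variables and arbitrary real coefficients are allowed. The bound is optimal up to the value of $c$. The proof converts semidefinite factorizations into exact sum-of-squares identities, with a constant-factor increase in dimension and no dependence on the margin of the strict inequalities. It also yields a polynomial-time computable monotone Boolean function of $N$ variables whose monotone semidefinite programs, monotone linear programs and monotone circuits all have size $2^{\Omega(N)}$.

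**Key words:** Set containment, strict dual cones, evenly convex sets, semidefinite lifts, sums of squares, monotone complexity.

## 1 Introduction

Let

$$F=\{x\in\mathbb R^N\mid a_i'x<b_i,\ i\in S;\ a_i'x\le b_i,\ i\in W\}$$

be nonempty, and associate with it the cones

$$K^{\le}=\{(a,b)\mid a'x\le b\ \ \forall x\in F\},\qquad K^{<}=\{(a,b)\mid a'x<b\ \ \forall x\in F\}.$$

Such a set $F$ is evenly convex, that is, an intersection of open halfspaces. Goberna, Jeyakumar and Dinh [6] introduced the strict dual cone $K^<$ and reduced containments between evenly convex sets to inclusions between these cones. They calculated $K^<$ from $K^\le$ when $F$ is open or compact. Their motivation was knowledge-based classification, where a containment becomes a constraint on the unknown classifier $(a,b)$. For that purpose the dual cone needs a description of manageable size. We ask how much the strict inequalities can add to this size.

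Write $\operatorname{sxc}(C)$ for the least $r$ such that

$$C=\{x\mid \exists u:\ A(x,u)\succeq0\},$$

where $A$ is an affine map into the real symmetric matrices of order $r$. This model covers linear and second-order cone descriptions. It also covers strict constraints, since $A\succ0$ if and only if $\begin{pmatrix}A&I\\ I&Z\end{pmatrix}\succeq0$ for some $Z$. Netzer [14] showed that several ways of removing faces preserve the finiteness of $\operatorname{sxc}$, and that passing to the relative interior adds at most $4$.

Our examples come from parity equations. Given $N$ equations $\prod_{i\in T_e}y_i=\beta_e$ in variables $y_i=\pm1$, let $v(y)\in\{0,1\}^N$ indicate the equations violated by $y$. With $\Delta_N$ the standard simplex, put

$$F=\{x\in\Delta_N\mid v(y)'x>0\ \text{ for all }y\}.\tag{1.1}$$

**Theorem 1.1** *There is $c>0$ such that, for every sufficiently large $N$, one can construct in polynomial time $N$ parity equations for which the set (1.1) has the following properties.*

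*(i) $\operatorname{cl}F=\Delta_N$, so that $K^\le=\{(a,b)\mid a_e\le b,\ e=1,\dots,N\}$. Membership of rational points in $F$ and in $K^<$ is decidable in polynomial time.*

*(ii) $\operatorname{sxc}(F)\ge2^{cN}$ and $\operatorname{sxc}(K^<)\ge2^{cN}$.*

*Moreover, every evenly convex set with closure $\Delta_N$ has $\operatorname{sxc}$ at most $2^{N+2}$, and so does its strict dual cone.*

A small description of $F$ gives a small factorization of a matrix with entries $v(y)'x-\varepsilon$, but with no control on the margin $\varepsilon>0$. The lower bound must therefore hold for all margins at once, although it fails for $\varepsilon=0$. In the linear case this problem was raised by Oliveira and Pudlák [16] and by Hrubeš [11]; see also [4]. Part [18] obtained superpolynomial bounds on nonnegative rank at inverse-polynomial margins.

For semidefinite descriptions, Lee, Raghavendra and Steurer [13] introduced the transfer from sum-of-squares degree to size. Exponential bounds have recently been proved in [3, 12, 17]. The rank bounds stated there involve a margin, a noise parameter or a fixed shift. Also related is Sheshadri's lower bound for Lovász–Schrijver proofs with squares [22]. The contribution of the present paper is a bound that is both independent of the margin and exponential in the ambient dimension itself.

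This combination has consequences even for monotone circuits (Corollary 6.2). Bounds of order $2^{\Omega(N)}$ were proved for monotone formulas and span programs by Pitassi and Robere [19]. For monotone circuits, the best published explicit bound known to us is $\exp(N^{1/2-o(1)})$ [2], and $\exp(N^{\Omega(1)})$ was proved for parity systems in [7].

The proof has two stages. We first show that, after a rescaling, most conditional means of a positive definite matrix function are comparable, in every direction, with the square of a matrix polynomial of low degree. This removes all dependence on condition numbers. A second conditioning then turns the comparison into an exact identity.

Section 2 gathers the tools. Sections 3 and 4 carry out the two stages. Section 5 proves Theorem 1.1, and Section 6 treats containments with a large margin and monotone programs.

## 2 Preliminaries: Factorizations and Functions on the Cube

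A prime denotes transposition, and $[n]=\{1,\dots,n\}$. The cones of positive semidefinite and positive definite matrices of order $s$ are $\mathbb S^s_+$ and $\mathbb S^s_{++}$. The Euclidean and Frobenius norms are written $|\cdot|$, and the operator norm $|\cdot|_{\rm op}$.

We begin with the factorization argument of [8], adapted to strict inequalities as in the linear case [11].

**Proposition 2.1** *Let $\operatorname{sxc}(C)\le r$, let $X\subset C$ be finite and nonempty, and let $\mathcal L$ be a finite family of affine functions that are positive on $C$. Then there are $\varepsilon>0$ and $A_x,B_l\in\mathbb S^{r+2}_+$ such that*

$$l(x)=\varepsilon+\operatorname{tr}(A_xB_l)\qquad(x\in X,\ l\in\mathcal L).$$

**Proof.** Choose a lift $(x,u)$ of each $x\in X$, and add to $A(x,u)\succeq0$ an upper bound on $\operatorname{tr}A(x,u)$ satisfied by these lifts. The resulting set $\mathcal D$ is defined by a matrix inequality of order at most $r+1$. It is the sum of a compact set and the kernel of the linear part of $A$. Each $l$ is positive on $\mathcal D$, so it is constant along that kernel and attains its minimum. Hence there is $\varepsilon>0$ with $l\ge\varepsilon$ on $\mathcal D$ for all $l\in\mathcal L$.

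The kernel of the defining matrix at a relative interior point of $\mathcal D$ is contained in its kernel at every point of $\operatorname{aff}\mathcal D$. Removing this common kernel gives a strictly feasible inequality $A_1\succeq0$ that defines $\mathcal D$ within $\operatorname{aff}\mathcal D$. Semidefinite duality under Slater's condition gives $l-\varepsilon=\operatorname{tr}(A_1B)+\beta$ on $\operatorname{aff}\mathcal D$, with $B\succeq0$ and $\beta\ge0$. Take $\operatorname{diag}(A_1,1)$ and $\operatorname{diag}(B,\beta)$, padded with zeros. $\square$

Every cube $Y=\{\pm1\}^{\mathcal I}$ carries the uniform measure. Put $\chi_T(y)=\prod_{i\in T}y_i$. For a scalar, vector or matrix function $g$ on $Y$, set

$$\hat g(T)=\mathbb E[g\chi_T],\qquad \|g\|^2=\mathbb E|g|^2.$$

The **degree** of $g$ is the largest $|T|$ with $\hat g(T)\ne0$. We write $\Sigma_d$ for the cone of sums of squares of real functions of degree at most $d$ on $\{\pm1\}^n$.

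**Lemma 2.2** *If $0\le g\le\Lambda$, $\mathbb Eg=1$ and $0\le\theta\le1$, then $\sum_T\theta^{|T|}\hat g(T)^2\le\Lambda^{2\theta}$.*

**Proof.** The Bonami–Beckner inequality [15, Chapter 9] bounds the sum by $(\mathbb Eg^{1+\theta})^{2/(1+\theta)}$. Moreover $\mathbb Eg^{1+\theta}\le\Lambda^\theta$ and $\Lambda\ge1$. $\square$

Suppose that $\mathcal I$ contains $p$ disjoint sets of equal size. A **pointer** $\alpha$ selects one coordinate from each of them, as in the index construction of Raz and McKenzie [20]. Random pointers are always uniform. We write $y_\alpha\in\{\pm1\}^p$ for the selected entries, and $\chi_{\alpha,T}(y)=\chi_T(y_\alpha)$ for $T\subset[p]$. Note that

$$\zeta\mapsto\mathbb E[g\mid y_\alpha=\zeta]\quad\text{has Fourier coefficients}\quad\mathbb E[g\chi_{\alpha,T}].\tag{2.1}$$

The next lemma is a quantitative form of Smolensky's device of multiplying by a parity and counting dimensions [23]. A related count appears in [19].

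**Lemma 2.3** *Let the $p$ sets have size $t\ge2$. Let $V$ be a linear space of vector functions on $Y$ of dimension at most $s$, and let $Q_\alpha$ be the orthogonal projection onto*

$$\operatorname{span}\{\chi_{\alpha,T}f\mid |T|>k,\ f\in V\}.$$

*If $\|h\|=1$ and $|h|^2\le\Lambda$ pointwise, then*

$$\mathbb E_\alpha\|Q_\alpha h\|^2\le(s2^pt^{-k})^{1/2}\Lambda^{\sqrt{2/t}}.$$

**Proof.** Let $Z$ be spanned by the functions $\chi_{\alpha,T}f$ with $\alpha$ arbitrary, $|T|<p-k$ and $f\in V$. Then $\dim Z\le s2^pt^{p-k}$. Multiplication by $\chi_{\alpha,[p]}$ is an isometry taking the range of $Q_\alpha$ into $Z$. Put $h_\alpha=\chi_{\alpha,[p]}h$ and $X=\mathbb E_\alpha\, h_\alpha\otimes h_\alpha$. With $P_Z$ the projection onto $Z$,

$$\mathbb E_\alpha\|Q_\alpha h\|^2\le\operatorname{tr}(P_ZX)\le(\dim Z)^{1/2}|X|.$$

Let $g=|h|^2$ and $\theta=\sqrt{2/t}$. For independent pointers $\alpha,\tilde\alpha$, regarded as sets, $|X|^2=\mathbb E\,\hat g(\alpha\triangle\tilde\alpha)^2$. A possible value $T$ of $\alpha\triangle\tilde\alpha$ consists of one pair from each of $i$ sets, for some $i$. Its probability is $(2/t^2)^it^{-(p-i)}=t^{-p}\theta^{|T|}$. Lemma 2.2 gives $|X|^2\le t^{-p}\Lambda^{2\theta}$, and the claim follows. $\square$

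**Lemma 2.4** *Let $D$ be a symmetric matrix function on $\{\pm1\}^n$ of degree at most $d$, with $\mathbb E|D|_{\rm op}\le2^{-n-1}$. If the vector function $g$ has degree at most $k$, then*

$$g'(I+D)g\in\tfrac12|g|^2+\Sigma_{k+d}.$$

**Proof.** Put $\eta=2^{-n-1}$. Then $|\hat D(T)|_{\rm op}\le\eta$ and $\frac12I+D=\sum_{T\subset[n]}(\eta I+\chi_T\hat D(T))$. The terms with $|T|>d$ equal $\eta I$. Each remaining term equals

$$\Big(\frac{1+\chi_T}2\Big)^2\big(\eta I+\hat D(T)\big)+\Big(\frac{1-\chi_T}2\Big)^2\big(\eta I-\hat D(T)\big),$$

where both constant matrices are positive semidefinite. $\square$

## 3 Polynomial Models of Conditional Means

In this section $Y=\{\pm1\}^{[p]\times[q]\times[t]}$. The coordinates form $p$ **rows**, and each row consists of $q$ **groups** of size $t$. Let $\Pi$ be the set of partial assignments that fix at most one coordinate in each group, so $|\Pi|=(2t+1)^{pq}$. For $\pi\in\Pi$, let $|\pi|$ be the number of fixed coordinates, $Y_\pi$ the corresponding subcube and $1_\pi$ its indicator. We write $\mathbb E[\,\cdot\mid\pi]$, $\langle\cdot,\cdot\rangle_\pi$ and $\|\cdot\|_\pi$ for the mean, inner product and norm under the uniform measure on $Y_\pi$.

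The first step is a variant of Forster's rescaling [5].

**Proposition 3.1** *Let $B:Y\to\mathbb S^s_{++}$ and $\Lambda=2s(4t+2)^{pq}$. There is $w:Y\to(0,1]$ such that $\Pr[w<1]\le2^{-pq}$ and*

$$w(y)B(y)\preceq\Lambda\,\mathbb E[wB\mid\pi]\qquad(\pi\in\Pi,\ y\in Y_\pi).\tag{3.1}$$

**Proof.** On $(0,1]^Y$ consider

$$\Psi(w)=\sum_{\pi\in\Pi}\log\det\mathbb E[wB\mid\pi]-\Lambda\,\mathbb E\log w.$$

By Jensen's inequality, $\log\mathbb E[w\mid\pi]\ge\mathbb E[\log w\mid\pi]\ge2^{pq}\,\mathbb E\log w$. The function $B$ is bounded below by a positive multiple of $I$, and $\Lambda=2s2^{pq}|\Pi|$. Hence $\Psi(w)\ge\text{const}-\frac\Lambda2\mathbb E\log w$, so $\Psi$ attains its minimum. At a minimizer put

$$\Theta(y)=\sum_{\pi:\,y\in Y_\pi}2^{|\pi|}w(y)\operatorname{tr}\big(\mathbb E[wB\mid\pi]^{-1}B(y)\big).$$

The derivative of $\Psi$ with respect to $\log w(y)$ is $(\Theta(y)-\Lambda)/|Y|$. Therefore $\Theta(y)\le\Lambda$, with equality if $w(y)<1$. The inequality implies (3.1). Since $\mathbb E\Theta=s|\Pi|$, the equality case gives $\Pr[w<1]\le s|\Pi|/\Lambda\le2^{-pq}$. $\square$

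The following proposition is the central step. It is essential that the factor $2^{-35n}$ depends neither on $B$ nor on $\ell$.

**Proposition 3.2** *For every integer $\ell\ge1$ and every $\gamma>0$ there are integers $q,t\ge2$ with the following property. For all sufficiently large $n$, with $p=n\ell$, there is an integer $k\le\gamma n$ such that $\sum_{i\le k}\binom pi\le2^n$ and the statement below holds.*

*Let $B:Y\to\mathbb S^s_{++}$ with $s\le2^n$, and take $w$ from Proposition 3.1. For a pointer $\alpha$ selecting one coordinate in each row, put $B_\alpha(\zeta)=\mathbb E[wB\mid y_\alpha=\zeta]$. Then there are matrix functions $L_\alpha$ on $\{\pm1\}^p$, of degree at most $k$ and with at most $2^{2n}$ rows, such that*

$$2^{-35n}B_\alpha(\zeta)\preceq L_\alpha(\zeta)'L_\alpha(\zeta)\preceq B_\alpha(\zeta)\tag{3.2}$$

*for all but a fraction $2^{1-5n}$ of the pairs $(\alpha,\zeta)$.*

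**Proof.** *Step 1: the constants.* Choose $\mu>0$ so small that, with $k_0=\lceil\mu n\rceil$, the integer $k=4k_0$ meets both requirements for large $n$. Choose $q$ with $q^\mu\ge2^{\ell+14}$. We have $\log(2^p\Lambda)=O(n\log t)$, where the implied constant depends only on $\ell$ and $q$. We can therefore choose $t$, independently of $n$, so that

$$t^\mu\ge2^{31}5^\ell,\qquad(2^p\Lambda)^{\sqrt{2/t}}\le2^{n/2}.\tag{3.3}$$

*Step 2: the matrices.* Let $V$ be the $s$-dimensional space of functions $f_u=(wB)^{1/2}u$, $u\in\mathbb R^s$. Identify $(\alpha,\zeta)$ with the partial assignment $\rho\in\Pi$ given by $y_\alpha=\zeta$. Then $\|f_u\|_\rho^2=u'B_\alpha(\zeta)u$. Put

$$\mathcal M_\alpha=\operatorname{span}\{\chi_{\alpha,T}f\mid T\subset[p],\ f\in V\},\qquad\mathcal N_\alpha=\operatorname{span}\{\chi_{\alpha,T}f\mid|T|>k,\ f\in V\}.$$

Let $o_1,\dots,o_r$ be an orthonormal basis of $\mathcal M_\alpha\cap\mathcal N_\alpha^\perp$. Then $r\le s\sum_{i\le k}\binom pi\le2^{2n}$. Define

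$$L^0_\alpha(\zeta)u=\big(\langle o_i,f_u\rangle_\rho\big)_{i\le r}.$$

By (2.1), $L^0_\alpha$ has degree at most $k$. The mean over $\zeta$ of $\sum_i\|o_i\|_\rho^2$ is $r$. The Cauchy–Schwarz and Markov inequalities thus give $(L^0_\alpha)'L^0_\alpha\preceq2^{7n}B_\alpha$, except with probability $2^{-5n}$. Furthermore $2^p1_\rho f_u\in\mathcal M_\alpha$, so

$$|L^0_\alpha(\zeta)u|=\operatorname{dist}(2^p1_\rho f_u,\mathcal N_\alpha).$$

Call $\rho$ **bad** if there are $f_\rho\in V$ and a function $e_\rho$ on $Y$ with

$$\|f_\rho\|_\rho=1,\qquad2^p1_\rho f_\rho-e_\rho\in\mathcal N_\alpha,\qquad\|e_\rho\|<2^{-14n}.\tag{3.4}$$

Fix such functions for each bad $\rho$, and set $f_\rho=e_\rho=0$ otherwise. If $\rho$ is not bad, then $(L^0_\alpha)'L^0_\alpha\succeq2^{-28n}B_\alpha$ at $\zeta$. Let $\beta$ be the probability that $\rho$ is bad. It suffices to prove $\beta\le2^{-5n}$, for then $L_\alpha=2^{-7n/2}L^0_\alpha$ works.

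*Step 3: the functions $f_\rho$ must be correlated.* Let $\omega\in\Pi$ fix a random coordinate in every group to a random sign. Choose $\tau,\tilde\tau\in[q]^p$ uniformly and independently; each selects one group in every row. Let $\rho$ and $\tilde\rho$ be the restrictions of $\omega$ to the groups selected by $\tau$ and $\tilde\tau$, and let $\sigma=\omega\setminus\rho$. Then $\rho$ is uniformly distributed, and $\rho$ and $\sigma$ are independent given $\tau$.

Fix a bad $\rho$. By (3.1), the function $g=|f_\rho|^2$ on $Y_\rho$ has mean $1$ and is at most $\Lambda$. The random variable $\|f_\rho\|^2_\omega$ has mean $1$. By Lemma 2.2 and (3.3), its second moment is

$$\sum_T\hat g(T)^2\Pr[\sigma\text{ fixes all of }T]\le\sum_Tt^{-|T|}\hat g(T)^2\le\Lambda^{2/t}\le2^{n/2}.$$

By the Paley–Zygmund inequality, $\|f_\rho\|_\omega^2\ge\frac12$ with probability at least $\frac142^{-n/2}\ge2^{-n}$.

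Define $\xi=f_\rho/\|f_\rho\|_\omega$ if $\|f_\rho\|^2_\omega\ge\frac12$, and $\xi=0$ otherwise. Define $\tilde\xi$ from $\tilde\rho$ in the same way. Then $\Pr[\xi\ne0]\ge2^{-n}\beta$. Given $\omega$, the vectors $\xi$ and $\tilde\xi$ are independent and identically distributed in the $s$-dimensional Euclidean space $(V,\langle\cdot,\cdot\rangle_\omega)$, and have norm $0$ or $1$. Since $|X|^2\ge(\operatorname{tr}X)^2/s$ for every operator $X$ on this space,

$$\mathbb E|\langle\xi,\tilde\xi\rangle_\omega|\ge\mathbb E\langle\xi,\tilde\xi\rangle_\omega^2=\mathbb E_\omega\big|\mathbb E_\tau\,\xi\otimes\xi\big|^2\ge\frac{\Pr[\xi\ne0]^2}s\ge2^{-3n}\beta^2.\tag{3.5}$$

*Step 4: by (3.4), they are almost orthogonal.* The assignment $\rho\cap\tilde\rho$ fixes one coordinate for each row $i$ with $\tau_i=\tilde\tau_i$. Hence

$$\Pr\big[|\rho\cap\tilde\rho|>k_0\big]\le2^pq^{-k_0}\le2^{-14n}.\tag{3.6}$$

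Fix $\tau$ and $\sigma$. Let $\Pi_\tau$ consist of the $\pi\in\Pi$ that fix at most $k_0$ coordinates, all in groups selected by $\tau$. Then $|\Pi_\tau|\le3^pt^{k_0}$. For each $\pi\in\Pi_\tau$, choose an orthonormal basis $h_{\pi,1},\dots,h_{\pi,s}$ of $1_\pi V$ in $L^2(Y_\sigma)$. These bases do not depend on $\rho$. Applying (3.1) to $\sigma\cup\pi$ gives $|h_{\pi,i}|^2\le2^p\Lambda$.

Let $Q$ be the projection in $L^2(Y_\sigma)$ onto the restriction of $\mathcal N_\alpha$, and put

$$\Xi=\sum_{\pi\in\Pi_\tau}\sum_{i\le s}\|Qh_{\pi,i}\|_\omega^2.$$

The operator $Q$ does not depend on $\zeta$, so averaging over $\zeta$ replaces $\|\cdot\|_\omega^2$ by $\|\cdot\|^2_\sigma$. We then average over $\alpha$, applying Lemma 2.3 on the cube $Y_\sigma$ to the $p$ selected groups. With (3.3), this gives

$$\mathbb E\,\Xi\le s\,3^pt^{k_0}\,(s2^pt^{-4k_0})^{1/2}\,2^{n/2}\le2^{2n}5^pt^{-k_0}\le2^{-29n}.\tag{3.7}$$

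Now suppose that $\pi=\rho\cap\tilde\rho$ fixes at most $k_0$ coordinates, and put $h=1_\pi f_{\tilde\rho}$. Since $\sigma\cup\pi=\sigma\cup\tilde\rho$, we have $\|h\|_\sigma\le\|f_{\tilde\rho}\|_{\sigma\cup\tilde\rho}$. Expanding $h$ in the basis $h_{\pi,i}$ gives $\|Qh\|_\omega\le\|h\|_\sigma\sqrt\Xi$. By (3.4),

$$\langle f_\rho,f_{\tilde\rho}\rangle_\omega=\langle2^p1_\rho f_\rho,h\rangle_\sigma=\langle e_\rho,h-Qh\rangle_\sigma+\langle f_\rho,Qh\rangle_\omega.$$

Consequently,

$$|\langle\xi,\tilde\xi\rangle_\omega|\le\|f_{\tilde\rho}\|_{\sigma\cup\tilde\rho}\big(2\|e_\rho\|_\sigma+\sqrt{2\Xi}\big).$$

Averaging over the signs of $\sigma\setminus\tilde\rho$ gives $\mathbb E\|f_{\tilde\rho}\|^2_{\sigma\cup\tilde\rho}\le1$. Averaging over the signs of $\sigma$ gives $\mathbb E\|e_\rho\|^2_\sigma\le2^{-28n}$. The Cauchy–Schwarz inequality, (3.6) and (3.7) now yield

$$\mathbb E|\langle\xi,\tilde\xi\rangle_\omega|\le4\cdot2^{-14n}\le2^{-13n}.$$

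Comparison with (3.5) gives $\beta\le2^{-5n}$. $\square$

## 4 Exact Sums of Squares

We first approximate conditional means by squares of low degree. Approximations of this kind go back to [13]. The next proposition plays the role of the fixed-margin estimates in [3, 12, 17], and we claim no priority for it.

**Proposition 4.1** *Let $H:\{\pm1\}^{n\times\ell}\to\mathbb S^R_+$. For each pointer $\lambda\in[\ell]^n$ there is a matrix function $M_\lambda$ on $\{\pm1\}^n$ with $\mathbb E[H\mid\zeta_\lambda=z]=M_\lambda(z)'M_\lambda(z)$, and these functions satisfy*

$$\mathbb E_\lambda\sum_T\ell^{|T|/2}|\hat M_\lambda(T)|^2\le2^nR\max|H|_{\rm op}.$$

**Proof.** We use the inequality

$$\big|(\sqrt P-\sqrt Q)^2\big|\le|P-Q|\qquad(P,Q\succeq0),\tag{4.1}$$

a case of a result in [1]. To verify it, let $e$ be a unit eigenvector of $\sqrt P-\sqrt Q$ with eigenvalue $\kappa$. Then $|e'(P-Q)e|=|\kappa|\,e'(\sqrt P+\sqrt Q)e\ge\kappa^2$. Square this and sum over an orthonormal eigenbasis.

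Consider first a single block, so $n=1$. For $i\in[\ell]$ put $H_\pm=\mathbb E[H\mid\zeta_i=\pm1]$ and

$$M_0=\tfrac12\big(\sqrt{H_+}+\sqrt{H_-}\big),\qquad M_1=\tfrac12\big(\sqrt{H_+}-\sqrt{H_-}\big),$$

$$H^{(i)}=\big(M_0\ \ \ell^{1/4}M_1\big)'\big(M_0\ \ \ell^{1/4}M_1\big)\in\mathbb S^{2R}_+.$$

Then $H_z=J(z)'H^{(i)}J(z)$, where $J(z)$ stacks $I$ and $\ell^{-1/4}zI$. We have $M_0^2+M_1^2=\hat H(\emptyset)$ and $H_+-H_-=2\hat H(\{i\})$. Thus (4.1) gives

$$|H^{(i)}|=\big|M_0^2+\sqrt\ell\,M_1^2\big|\le|\hat H(\emptyset)|+\tfrac12\sqrt\ell\,|\hat H(\{i\})|.$$

By Cauchy–Schwarz and Parseval, $\mathbb E_i|H^{(i)}|^2\le\frac54\mathbb E|H|^2$.

For general $n$, apply this operation to the blocks in turn, each time for every fixed value of the later blocks. We obtain constant matrices $H^{(\lambda)}\in\mathbb S_+^{2^nR}$ with

$$\mathbb E_\lambda|H^{(\lambda)}|^2\le(5/4)^n\,\mathbb E|H|^2,\qquad\mathbb E[H\mid\zeta_\lambda=z]=J(z)'H^{(\lambda)}J(z),$$

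where $J(z)$ now stacks the matrices $\ell^{-|T|/4}\chi_T(z)I$, $T\subset[n]$. Take $M_\lambda=(H^{(\lambda)})^{1/2}J$. The weighted sum in the statement equals $\operatorname{tr}H^{(\lambda)}$, which is at most $(2^nR)^{1/2}|H^{(\lambda)}|$. Averaging over $\lambda$ and using $|H|\le\sqrt R\,|H|_{\rm op}$ finishes the proof. $\square$

The two stages combine into the following theorem. It places no restriction on the magnitudes or condition numbers of the matrices $B(y)$.

**Theorem 4.2** *For every $\gamma\in(0,1)$ there is an integer $m=m(\gamma)$ such that the following holds for all sufficiently large $n$. Let $B:\{\pm1\}^{n\times m}\to\mathbb S^s_{++}$ with $s\le2^n$. For all but a fraction $2^{-n}$ of the pointers $j\in[m]^n$, there is a real function $\psi$ on the cube, not necessarily nonnegative, such that, as functions of $z$,*

$$\mathbb E[\psi\mid y_j=z]\in1+\Sigma_{\gamma n},\qquad\mathbb E[\psi\,u'Bu\mid y_j=z]\in\Sigma_{\gamma n}\quad\forall u\in\mathbb R^s.\tag{4.2}$$

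**Proof.** Put $d=\lfloor\gamma n/3\rfloor$ and $\ell=2^{\lceil600/\gamma\rceil}$, so that $\ell^{d/4}\ge2^{45n}$ for large $n$. Apply Proposition 3.2 with $\ell$ and $\gamma/3$ to obtain $q,t,k$, and set $m=\ell qt$.

Each of the $n$ blocks of size $m$ is divided into $\ell$ rows. A pointer $\alpha$ selects a coordinate in every row, and a pointer $\lambda\in[\ell]^n$ selects a row in every block. Together they determine a uniformly distributed $j\in[m]^n$. It is enough to construct $\psi$ for all but a fraction $2^{-n}$ of the pairs $(\alpha,\lambda)$.

*Step 1: reduction to bounded matrices.* Take $w$ and $L_\alpha$ from Section 3, and let $\Omega$ be the set of $\zeta$ satisfying (3.2). By Markov's inequality, $\Pr(\Omega^c)\le2^{-3n}$ for all but a fraction $2^{1-2n}$ of the $\alpha$. Fix such an $\alpha$, and write $L=L_\alpha$ and $\bar w(\zeta)=\mathbb E[w\mid y_\alpha=\zeta]$.

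On $\Omega$ the matrix $L$ is injective. With $L^+=(L'L)^{-1}L'$, define

$$\Gamma=(L^+)'(B_\alpha-L'L)L^+\ \text{ on }\Omega,\qquad\Gamma=0\ \text{ off }\Omega.$$

Then $0\preceq\Gamma\preceq(2^{35n}-1)I$ and $1_\Omega B_\alpha=L'(1_\Omega I+\Gamma)L$.

Let $r$ be the number of rows of $L$. Let $\mathcal P$ be the Euclidean space of functions $\{\pm1\}^{n\times\ell}\to\mathbb R^r$ of degree at most $k$. Its dimension $R$ is at most $2^{3n}$. The evaluation map $E(\zeta):\mathcal P\to\mathbb R^r$ satisfies $|E(\zeta)|_{\rm op}^2\le2^n$, because there are at most $2^n$ monomials of degree at most $k$. Define forms on $\mathcal P$ by

$$H_0=E'E,\qquad H_1=E'\Gamma E,\qquad H=1_\Omega H_0+H_1.$$

Both $H_1$ and $H$ are positive semidefinite with operator norm at most $2^{36n}$. For $u\in\mathbb R^s$ and $g=Lu\in\mathcal P$,

$$1_\Omega(\zeta)\,u'B_\alpha(\zeta)u=g'H(\zeta)g.\tag{4.3}$$

*Step 2: exact low degree.* Let $\mathcal W$ be spanned by the entries of $H$ and the function $1_\Omega\bar w$, so $\dim\mathcal W\le2^{7n}$. Let $Q_\lambda$ project onto $\operatorname{span}\{\chi_{\lambda,T}f\mid|T|>d,\ f\in\mathcal W\}$, and put $\varphi=1-Q_\lambda1$. By (2.1), $\mathbb E[\varphi f\mid\zeta_\lambda=z]$ has degree at most $d$ for every $f\in\mathcal W$. Lemma 2.3, with $h=1$ and $\Lambda=1$, gives

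$$\mathbb E_\lambda\|\varphi-1\|\le2^{2n}\ell^{-d/4}.$$

Apply Proposition 4.1 to $H_1$. Denote the factor by $M$ and its weighted Fourier sum by $A_\lambda$, so $\mathbb E_\lambda A_\lambda\le2^{40n}$. Let $M_\le$ be the part of $M$ of degree at most $d$. Since $\|M\|^2\le A_\lambda$ and $\|M-M_\le\|^2\le\ell^{-d/2}A_\lambda$,

$$\mathbb E_z|M'M-M_\le'M_\le|_{\rm op}\le2\ell^{-d/4}A_\lambda.$$

The left side of the inequality

$$2^{36n}\|\varphi-1\|+2\ell^{-d/4}A_\lambda\le2^{-2n}\tag{4.4}$$

has mean at most $2^{-4n}$ over $\lambda$. So (4.4) holds for all but a fraction $2^{-2n}$ of the $\lambda$. Fix such a $\lambda$. In total we have discarded a fraction at most $3\cdot2^{-2n}\le2^{-n}$ of the pairs $(\alpha,\lambda)$.

*Step 3: absorption of the errors.* Let $\mathcal P_\lambda\subset\mathcal P$ consist of the polynomials that do not involve the variables $\zeta_\lambda$. On $\mathcal P_\lambda$ the form $\mathbb E[H_0\mid\zeta_\lambda=z]$ is the identity. Let $D(z)$ be the restriction to $\mathcal P_\lambda$ of the form

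$$\mathbb E[\varphi H\mid\zeta_\lambda=z]-I-M_\le(z)'M_\le(z).$$

It has degree at most $2d$. From $\varphi H=H_0+H_1-1_{\Omega^c}H_0+(\varphi-1)H$ and (4.4), we get

$$\mathbb E|D|_{\rm op}\le2^n2^{-3n}+2^{-2n}\le2^{-n-1}.$$

For $g=Lu$, let $g_z\in\mathcal P_\lambda$ be obtained by substituting $z$ for $\zeta_\lambda$. The map $z\mapsto g_z$ has degree at most $k$, and $E(\zeta)g=E(\zeta)g_z$ whenever $\zeta_\lambda=z$. By (4.3) and Lemma 2.4,

$$\mathbb E[\varphi1_\Omega\,u'B_\alpha u\mid\zeta_\lambda=z]=g_z'(I+D(z))g_z+|M_\le(z)g_z|^2\in\Sigma_{k+2d}.$$

The function $\mathbb E[\varphi1_\Omega\bar w\mid\zeta_\lambda=z]$ has degree at most $d$. Its $L^1$ distance from $1$ is at most

$$\|\varphi-1\|+\Pr(\Omega^c)+\Pr[w<1]\le3\cdot2^{-2n}\le2^{-n-1}.$$

By Lemma 2.4 it belongs to $\frac12+\Sigma_d$. Since $k+2d\le\gamma n$, the function

$$\psi(y)=2\,w(y)\,1_\Omega(y_\alpha)\,\varphi(y_\alpha)$$

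satisfies (4.2). $\square$

## 5 Containments Defined by Parity Equations

Consider an inconsistent system of $\nu$ equations $\chi_{T_e}(z)=\beta_e$ on $\{\pm1\}^n$, each involving at most $d_0$ variables. Let $P(z)>0$ be the fraction of equations violated by $z$. We call the system **$\gamma$-hard** if there is a linear functional $\tilde{\mathbb E}$ on the functions of $z$ such that

$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}\ge0\ \text{ on }\Sigma_{\gamma n},\qquad\tilde{\mathbb E}(Pg)=0\ \text{ if }\deg g\le2\gamma n.$$

**Proposition 5.1** *Let the system be $\gamma$-hard, $m=m(\gamma)$, and $n$ sufficiently large in terms of $\gamma$. Let $\mathcal J\subset[m]^n$, and suppose that*

$$P(y_j)=\varepsilon+\operatorname{tr}(A_jB_y)\qquad(j\in\mathcal J,\ y\in\{\pm1\}^{n\times m})$$

*for some $\varepsilon>0$ and positive semidefinite matrices of order at most $2^n$. Then $|\mathcal J|\le2^{-n}m^n$.*

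**Proof.** Put $B(y)=B_y+\eta I$, with $\eta>0$ so small that $\varepsilon_j=\varepsilon-\eta\operatorname{tr}A_j>0$ for all $j\in\mathcal J$. Then $P(y_j)=\varepsilon_j+\operatorname{tr}(A_jB(y))$. If $|\mathcal J|>2^{-n}m^n$, some $j\in\mathcal J$ has a function $\psi$ satisfying (4.2). Multiplying by $\psi$ and conditioning on $y_j=z$ gives

$$(1+\sigma_0)P=\varepsilon_j(1+\sigma_0)+\sigma_1,\qquad\sigma_0,\sigma_1\in\Sigma_{\gamma n}.$$

Applying $\tilde{\mathbb E}$ gives $0\ge\varepsilon_j$, a contradiction. $\square$

The **expanded system** has variables $y\in\{\pm1\}^{n\times m}$. For every original equation $e$ and every choice of $(j_i)_{i\in T_e}$, it contains the equation $\prod_{i\in T_e}y_{i,j_i}=\beta_e$. This gives at most $\nu m^{d_0}$ equations. We may repeat equations to reach any larger number $N$.

Define $F$ by (1.1) for this system. A pointer $j$ selects one copy of each original equation. Let $x^j\in\Delta_N$ give weight $1/\nu$ to each selected copy. Then $v(y)'x^j=P(y_j)$, so $x^j\in F$.

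**Corollary 5.2** *For a $\gamma$-hard system, with $m=m(\gamma)$ and $n$ sufficiently large, the following statements hold.*

*(i) If $C\subset\{x\mid v(y)'x>0\ \forall y\}$ and $\operatorname{sxc}(C)\le2^n-2$, then $x^j\in C$ for at most a fraction $2^{-n}$ of the pointers $j$.*

*(ii) If $C\subset K^<$ contains all the points $(-v(y),0)$, then $\operatorname{sxc}(C)>2^n-2$.*

**Proof.** For (i), apply Proposition 2.1 to the points $x^j$ lying in $C$ and the functions $x\mapsto v(y)'x$. For (ii), apply it to the points $(-v(y),0)$ and the functions $(a,b)\mapsto b-a'x^j$. In both cases the values are $P(y_j)$, and Proposition 5.1 applies. $\square$

**Example 5.3** (Grigoriev [9]). Take a connected graph with $\nu$ vertices, $n$ edges and maximum degree at most $d_0$. Assume that the edge boundary satisfies $|\partial U|\ge h|U|$ whenever $|U|\le\nu/2$. For suitable absolute constants $d_0$ and $h>0$, such graphs can be constructed in polynomial time for every square $\nu$ (the Margulis graphs; see [10, Section 8]).

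Assign signs $\beta_e$ with product $-1$ to the vertices $e$, and impose the equations $\chi_{\partial\{e\}}(z)=\beta_e$ on edge variables $z$. Multiplying all the equations shows that they are inconsistent. We recall why the system is $\gamma$-hard for $\gamma=h/(4d_0)$ and large $\nu$.

Call an edge set $T$ small if $|T|<h\nu/3$. Every set of size at most $2\gamma n+d_0$ is small. A small cut $T$, possibly empty, is the boundary of a unique set $U(T)$ with fewer than $\nu/3$ vertices. For such $T$ put $\tilde{\mathbb E}\chi_T=\prod_{e\in U(T)}\beta_e$, and put $\tilde{\mathbb E}\chi_T=0$ for all other $T$.

Suppose that $T_1$, $T_2$ and $T_1\triangle T_2$ are small cuts. Then $U(T_1)\triangle U(T_2)\triangle U(T_1\triangle T_2)$ has empty boundary and fewer than $\nu$ vertices, so it is empty. Hence

$$\tilde{\mathbb E}\chi_{T_1\triangle T_2}=\tilde{\mathbb E}\chi_{T_1}\,\tilde{\mathbb E}\chi_{T_2}.$$

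It follows that $\tilde{\mathbb E}(\chi_{\partial\{e\}}\chi_T)=\beta_e\tilde{\mathbb E}\chi_T$ for $|T|\le2\gamma n$; if $T$ is not a cut, both sides vanish. This gives $\tilde{\mathbb E}(Pg)=0$ for $\deg g\le2\gamma n$.

Finally, call two sets of size at most $\gamma n$ equivalent if their symmetric difference is a cut, and choose a representative $T_0$ of each class. If $\deg g\le\gamma n$, then

$$\tilde{\mathbb E}g^2=\sum_{T_0}\Big(\sum_{T\sim T_0}\hat g(T)\,\tilde{\mathbb E}\chi_{T\triangle T_0}\Big)^2\ge0.$$

**Proof of Theorem 1.1.** Use Example 5.3, so that $m$ is an absolute constant. Take the largest square $\nu$ with $\nu m^{d_0}\le N$, and expand the system to $N$ equations. Then $n\ge\nu-1=\Omega(N)$. Corollary 5.2, applied to $F$ and to $K^<$, gives (ii).

A point of $\Delta_N$ lies in $F$ exactly when the equations in its support are inconsistent. In particular, $F$ contains all points of full support, so $\operatorname{cl}F=\Delta_N$. It also follows that $(a,b)\in K^<$ exactly when $a_e\le b$ for all $e$ and the equations with $a_e=b$ are consistent. Both tests reduce to Gaussian elimination modulo $2$. This proves (i).

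For the last assertion, let $F$ be any evenly convex set with closure $\Delta_N$. Each point of $\Delta_N\setminus F$ lies on a hyperplane that misses $F$, and this hyperplane supports $\Delta_N$. Thus $\Delta_N\setminus F$ is a union of faces, and each face is removed by one inequality $\sum_{e\in T}x_e>0$. Similarly, $K^<$ is defined by the inequalities $a_e\le b$ together with $\sum_{e\in T}(b-a_e)>0$, where $T$ ranges over the supports of points of $F$. Each strict inequality needs a block of order $2$, so both descriptions have order at most $2^{N+2}$. $\square$

## 6 Applications to Containments with a Margin and to Monotone Programs

Corollary 5.2(i) shows that the set $F$ of Theorem 1.1 is not even a union of fewer than $2^n$ sets with $\operatorname{sxc}\le2^n-2$. Its descriptions therefore remain exponential if fewer than $n=\Omega(N)$ binary auxiliary variables are allowed.

In [6], the stability of a containment is related to containment in an interior. We now show that even a constant margin does not provide a small intermediate set for such a containment. We use the following result of Grigoriev and Schoenebeck [9, 21]. There is $\gamma>0$ such that, for all large $n$, some $\gamma$-hard system of $O(n)$ parity equations, each in three variables, satisfies $P\ge1/3$ everywhere. These systems are obtained probabilistically.

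**Corollary 6.1** *For all large $N$ there are $N$ parity equations for which the polyhedra*

$$F_0=\{x\in\Delta_N\mid v(y)'x\ge\tfrac13\ \ \forall y\},\qquad G=\{x\in\mathbb R^N\mid v(y)'x\ge0\ \ \forall y\}$$

*satisfy $F_0\subset\Delta_N\subset G$ and $F_0\subset\operatorname{int}G$, while every set $C$ with $F_0\subset C\subset\operatorname{int}G$ has $\operatorname{sxc}(C)\ge2^{\Omega(N)}$.*

**Proof.** Expand one of these systems, with $n=\Omega(N)$. All the points $x^j$ belong to $F_0$. Since no $v(y)$ vanishes, $\operatorname{int}G=\{x\mid v(y)'x>0\ \forall y\}$. Apply Corollary 5.2(i). $\square$

A **monotone semidefinite program** of order $r$ for a function $f:\{0,1\}^N\to\{0,1\}$ consists of real symmetric matrices of order $r$, with $A_1,\dots,A_N\succeq0$, such that for all $x\in\{0,1\}^N$,

$$f(x)=1\iff\exists u:\ A_0+\sum_ex_eA_e+\sum_iu_iC_i\succeq0.\tag{6.1}$$

The diagonal case is the monotone linear programming model of [11]; compare [4, 16].

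**Corollary 6.2** *For the equations of Theorem 1.1, let $f_N(x)=1$ if and only if the equations with $x_e=1$ are inconsistent. This monotone function of $N$ variables is computable in polynomial time. Every monotone semidefinite program, monotone linear program or monotone Boolean circuit computing it has size $2^{\Omega(N)}$.*

**Proof.** Given a program of order $r$, let $C$ be the set of $x\in[0,1]^N$ for which the inequality in (6.1) is feasible. Then $\operatorname{sxc}(C)\le r+2N$.

Suppose that $v(y)'x=0$ for some $x\in C$ and some $y$. Then $x\le\mathbf 1-v(y)$, so the program accepts $\mathbf 1-v(y)$. This is impossible, since $y$ solves the equations indicated by that vector. Thus $v(y)'x>0$ on $C$ for all $y$. On the other hand, each $\nu x^j$ is a Boolean vector accepted by $f_N$. Corollary 5.2(i), applied to $\nu^{-1}C$, gives $r+2N>2^n-2$.

A monotone circuit with $S$ binary gates yields a monotone linear program with at most $2S+1$ inequalities. Introduce a variable $g$ for each gate with inputs $g_1,g_2$. Impose $g\le g_1$ and $g\le g_2$ at a conjunction, $g\le g_1+g_2$ at a disjunction, and $g\ge1$ at the output. The Boolean gate values are feasible on an accepted input. On any input, induction shows that a gate of value $0$ has a nonpositive variable, so rejected inputs are infeasible. $\square$
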